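\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}[1]{\left[ #1 \right]_+}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\p}[1]{\left(#1\right)}
\renewcommand{\eqref}[1]{Equation~(\ref{#1})}

\title{On the Robustness Margin of GD in a Two-Neuron ReLU Network:\\
A Short Proof of the Logarithmic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    We revisit Gradient Descent (GD) on a ReLU network with two neurons and two training instances. Smorodinsky, Gimpelson and Safran showed that, for step sizes up to $0.5$ and almost every initialization of small loss, the robustness margin of this model approaches its optimum at the rate $\Theta(1/\ln(t))$. We give a short, self-contained proof. In the coordinates given by the pre-activations, GD splits into two independent copies of one planar recursion. A single elementary lemma about this recursion replaces the case analysis over activation patterns, the Lyapunov argument for the biases, and the study of the Jacobian of the GD map. The proof works for every step size and identifies the leading constant in the rate.
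\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier trained with an exponentially-tailed loss keeps changing after it has fit its training data. The theory of implicit bias describes this stage as a form of margin maximization \citep{soudry2018implicit,lyu2019gradient,ji2020directional}. For adversarial robustness, the relevant margin is the distance in input space from the data to the decision boundary, and one would like to know how long gradient descent (GD) takes to make this distance nearly optimal.

\citet{smorodinsky2026rate} answered this question for the network
\begin{equation}\label{eq:architecture}
    \Phi(\btheta;x) \coloneqq \relu{w_1x+b_1} - \relu{w_2x+b_2},
    \qquad \btheta=(w_1,b_1,w_2,b_2)\in\reals^4,
\end{equation}
trained on the labeled instances $(-1,-1)$ and $(1,1)$ with the exponential loss,
\begin{equation}\label{eq:obj}
    \Lcal(\btheta) \coloneqq \frac12\exp\p{\Phi(\btheta;-1)} + \frac12\exp\p{-\Phi(\btheta;1)}.
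\end{equation}
Their main result \citep[Theorem~5.1]{smorodinsky2026rate} states that for each step size $\eta\in(0,0.5]$ and almost every initialization with loss below $0.5$, the gap to the optimal robustness margin after $t$ steps is $\Theta(1/\ln(t))$. Their proof has three substantial parts. It follows the iterates through seven regimes, defined by the orientations and breakpoints of the neurons. It shows by a Lyapunov argument that the difference of the biases converges. Finally, it shows that the limit is almost never zero by checking that the loss decreases in each activation pattern, bounding the Hessian to make the GD map non-singular, and applying a theorem on zero sets of analytic functions.

In this paper, we prove the theorem without any of these three arguments. The starting point is that the two inputs, once augmented with a bias coordinate, are the orthogonal vectors $(-1,1)$ and $(1,1)$. The two pre-activations at one instance therefore evolve independently of those at the other, by the same rule, in every activation pattern. Each of the three parts then takes a few lines:
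\begin{itemize}
    \item One pre-activation tends to infinity, and the sum of the two is conserved while the other is positive. The other must therefore become non-positive, at which point it freezes.
    \item The growing pre-activation is $\ln(\eta t)+o(1)$ wherever it started. The two neurons thus balance each other, and we never have to compare their updates.
    \item The frozen values are given by a formula, which shows that they can coincide only on countably many graphs of continuous functions.
\end{itemize}
No step restricts the step size, and the argument gives the exact constant in front of $1/\ln(t)$.

The paper is organized as follows. We discuss earlier work below and fix notation in Section~\ref{sec:prelims}. Section~\ref{sec:dynamics} derives the planar recursion and states our lemma about it. Section~\ref{sec:slow} states the main theorem, together with a finite-time bound that comes as a by-product. The proofs appear in the appendices.

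\subsection{Related work}

\paragraph{Slow Convergence of the Robustness Margin}
The closest work is that of \citet{smorodinsky2026rate}, which contains the only earlier proof that we know of. The theorem is theirs, and so is the plan of showing that the neurons specialize and that the decision threshold is a ratio with a convergent numerator and a logarithmic denominator. The quantities $w_j\pm b_j$ occur in their appendix as shorthands, as do the conservation laws we use, derived there for one activation pattern at a time. They also bound the growth of the weights by exponentiating the recursion \citep[Lemma~B.3]{smorodinsky2026rate}. What we add is the use of these quantities as global coordinates, the observation that exponentiation already yields the balance between the neurons, and the direct description of the exceptional set. The last of these avoids proving that the GD map is non-singular, a property studied in general by \citet{craciun2025non}.

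\paragraph{Training on Orthogonal Inputs}
It is well known that orthogonal inputs simplify the dynamics of ReLU networks. \citet{boursier2022gradient} exploit this for gradient flow with the square loss. For GD on nearly orthogonal data, \citet{kou2023implicit} track one coefficient per neuron and instance, observe that a neuron stays active on an instance of its own class once activated by it, and derive logarithmic growth from a scalar recursion like ours. Our coordinates are an exactly orthogonal instance of this idea. Their results concern the stable rank, the loss and the normalized output margins, under small random initialization and a small step size.

\paragraph{Asymptotic Expansions of the Iterates}
For linear predictors, \citet{soudry2018implicit} write the GD iterates as $\ln(t)$ times the max-margin vector plus a lower-order residual. \citet{nguyen2026minimal} obtain such an expansion, with an $o(1)$ error, for a different two-neuron model with tied weights and three instances. Our \eqref{eq:expansion} has the same form. Its constant term depends on the initialization, and this dependence causes the slow rate. We use no result from any of these papers in our proofs.

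\section{Preliminaries and Notation}\label{sec:prelims}

We write $\relu{z}=\max\{z,0\}$, let $\ind{\cdot}$ denote an indicator, and let $f^n$ denote the $n$-fold composition of a function $f$, with $f^0$ the identity. GD with step size $\eta>0$ is the iteration $\btheta^{(t+1)}=\btheta^{(t)}-\eta\nabla\Lcal(\btheta^{(t)})$, where the derivative of the ReLU at zero is taken to be $0$.\footnote{The choice does not affect the almost-everywhere result: Theorem~\ref{thm:main} shows that almost all of the relevant trajectories never meet a kink.} A superscript $(t)$ marks the value of a quantity at $\btheta^{(t)}$. ``Almost all'' refers to Lebesgue measure on $\reals^4$, and asymptotic notation refers to $t\to\infty$ with $\eta$ and $\btheta^{(0)}$ fixed.

Each training instance equals its label, so we index the instances by $y\in\{-1,1\}$, abbreviated to $\pm$ in subscripts. The \emph{robustness margin} is
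\[
    \gamma(\btheta) \coloneqq \min_{y\in\{-1,1\}} \inf\{|x-y| : \sign(\Phi(\btheta;x))\neq y\}.
\]
The prediction at $x=0$ cannot agree with both labels, so $\gamma(\btheta)\le1$. The optimal value $\gamma^\star=1$ is attained, for example, at $\btheta=(1,1,-1,1)$.

\section{The Decoupled Dynamics of GD}\label{sec:dynamics}

In this section, we reduce GD on \eqref{eq:obj} to a recursion in two variables and describe its trajectories.

\subsection{One planar recursion per instance}

At the instance $y$, let $p_y$ be the pre-activation of the neuron whose output sign is $y$, and let $q_y$ be that of the opposing neuron:
\[
    p_+\coloneqq b_1+w_1,\qquad q_+\coloneqq b_2+w_2,\qquad
    p_-\coloneqq b_2-w_2,\qquad q_-\coloneqq b_1-w_1.
\]
This is a linear change of coordinates, with inverse
\begin{equation}\label{eq:inverse}
    (w_1,b_1,w_2,b_2)=\tfrac12\p{p_+-q_-,\; p_++q_-,\; q_+-p_-,\; q_++p_-}.
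\end{equation}
The objective becomes $\Lcal=\frac12(\ell_++\ell_-)$, where $\ell_y\coloneqq\exp(\relu{q_y}-\relu{p_y})$. In a GD step, the term $\frac12\ell_y$ adds $\frac\eta2\ell_y\ind{p_y>0}\cdot(y,1)$ to the pair $(w_j,b_j)$ of the neuron with output sign $y$, and subtracts $\frac\eta2\ell_y\ind{q_y>0}\cdot(y,1)$ from that of the opposing neuron. A pre-activation at $y$ is the inner product of such a pair with $(y,1)$. Since $(1,1)$ and $(-1,1)$ are orthogonal and have squared norm $2$, GD acts on each of $(p_+,q_+)$ and $(p_-,q_-)$ separately, by
\begin{equation}\label{eq:planar}
    p\leftarrow p+\eta\, e^{\relu{q}-\relu{p}}\,\ind{p>0},
    \qquad
    q\leftarrow q-\eta\, e^{\relu{q}-\relu{p}}\,\ind{q>0},
\end{equation}
where both right-hand sides are evaluated before the step.

\subsection{Specialization and logarithmic growth}

The following lemma contains everything we need to know about this recursion.

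\begin{lemma}\label{lem:planar}
    Let $\eta>0$, and let $(p^{(t)},q^{(t)})$ follow \eqref{eq:planar} with $p^{(0)}>0$. Then:
    \begin{enumerate}
        \item\label{item:freeze}
        There is a first time $T\ge0$ with $q^{(T)}\le0$, and $q^{(t)}=Q\coloneqq q^{(T)}$ for all $t\ge T$.
        \item\label{item:growth}
        $p^{(t)}=\ln(\eta t)+o(1)$.
        \item\label{item:formula}
        $2Q=p^{(0)}+q^{(0)}-f^T\p{p^{(0)}-q^{(0)}}$, where $f(z)\coloneqq z+2\eta e^{-z}$.
    \end{enumerate}
\end{lemma}

The proof, given in Appendix~\ref{app:planar}, follows $p+q$ and $p-q$ until time $T$, and $e^p$ afterwards. We write $T_\pm$ and $Q_\pm$ for the freezing times and frozen values of the two pairs $(p_\pm,q_\pm)$.

\section{Logarithmically Slow Convergence to the Optimal Margin}\label{sec:slow}

We now translate Lemma~\ref{lem:planar} into statements about the decision boundary.

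\subsection{The Exact Asymptotic Rate}

Suppose that $w_2<0<w_1$ and $b_1,b_2>0$. Then some neuron is active at every $x$: the first when $x\ge0$, and the second when $x\le0$. Whenever $\max\{u,v\}>0$, the numbers $\relu{u}-\relu{v}$ and $u-v$ have the same sign. Hence $\Phi(\btheta;x)$ has the sign of $(w_1-w_2)x+b_1-b_2$ for all $x$, and so
\begin{equation}\label{eq:threshold}
    \gamma^\star-\gamma(\btheta)=|x^\star| \quad\text{whenever } |x^\star|<1,
    \qquad\text{where}\quad x^\star\coloneqq\frac{b_2-b_1}{w_1-w_2}.
\end{equation}
Our main result determines the asymptotics of this ratio.

\begin{theorem}\label{thm:main}
    Fix any $\eta>0$, and run GD on \eqref{eq:obj} from an initialization with $p_+^{(0)},p_-^{(0)}>0$, a condition that holds whenever $\Lcal(\btheta^{(0)})<0.5$. Then
    \begin{equation}\label{eq:limit}
        \lim_{t\to\infty}\p{\gamma^\star-\gamma(\btheta^{(t)})}\ln(t)=\frac{|Q_+-Q_-|}{2}.
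    \end{equation}
    For almost all such initializations, none of $p_\pm^{(t)},q_\pm^{(t)}$ is ever zero, and $Q_+\neq Q_-$, so that
    \[
        \gamma^\star-\gamma(\btheta^{(t)})=\Theta\p{\frac{1}{\ln(t)}}.
    \]
\end{theorem}

The proof appears in Appendix~\ref{app:main}. Items~\ref{item:freeze} and~\ref{item:growth} of the lemma give the limit, because the terms $\ln(\eta t)$ cancel in the numerator of $x^\star$ and add up in its denominator. Item~\ref{item:formula} shows that the exceptional initializations form a null set.

Restricting to $\eta\le0.5$ and $\Lcal(\btheta^{(0)})<0.5$ recovers \citep[Theorem~5.1]{smorodinsky2026rate}. Our condition on the initialization cannot be relaxed: if $p_y^{(0)}\le0$, then by \eqref{eq:planar} the value $p_y$ never moves, and the instance $y$ is never classified correctly.

\subsection{A Finite-time Bound}

The same computation also gives the non-asymptotic result of \citet[Theorem~5.2]{smorodinsky2026rate}, whose lower bound under the hypotheses below is $1/(25+5\ln(1+4\eta t))$. This subsection is not needed for Theorem~\ref{thm:main}.

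\begin{theorem}\label{thm:finite}
    Let $\eta\in(0,0.3]$, and run GD on \eqref{eq:obj} from zero biases and weights $w_1^{(0)}\in(2.7,3)$, $w_2^{(0)}\in(-0.5,0)$. Whenever $\eta t\ge7$, the threshold $x^\star$ of $\btheta^{(t)}$ satisfies
    \[
        \gamma^\star-\gamma(\btheta^{(t)})=x^\star\ge\frac{1}{7+2\ln(1+1.2\eta t)}.
    \]
\end{theorem}

The proof, in Appendix~\ref{app:finite}, uses the fact that both opposing pre-activations are frozen from the start.

\begin{thebibliography}{9}

\bibitem[Boursier et~al.(2022)]{boursier2022gradient}
Etienne Boursier, Loucas Pillaud-Vivien, and Nicolas Flammarion.
\newblock Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs.
\newblock \emph{Advances in Neural Information Processing Systems}, 35, 2022. arXiv:2206.00939.

\bibitem[Cr\u{a}ciun and Ghoshdastidar(2025)]{craciun2025non}
Alexandru Cr\u{a}ciun and Debarghya Ghoshdastidar.
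\newblock Non-singularity of the gradient descent map for neural networks with piecewise analytic activations.
\newblock arXiv:2510.24466, 2025.

\bibitem[Ji and Telgarsky(2020)]{ji2020directional}
Ziwei Ji and Matus Telgarsky.
\newblock Directional convergence and alignment in deep learning.
\newblock \emph{Advances in Neural Information Processing Systems}, 33:17176--17186, 2020.

\bibitem[Kou et~al.(2023)]{kou2023implicit}
Yiwen Kou, Zixiang Chen, and Quanquan Gu.
\newblock Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data.
\newblock \emph{Advances in Neural Information Processing Systems}, 36, 2023. arXiv:2310.18935.

\bibitem[Lyu and Li(2019)]{lyu2019gradient}
Kaifeng Lyu and Jian Li.
\newblock Gradient descent maximizes the margin of homogeneous neural networks.
\newblock arXiv:1906.05890, 2019.

\bibitem[Nguyen et~al.(2026)]{nguyen2026minimal}
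Quan Nguyen, Robin Yadav, Param Mody, and Mark Schmidt.
\newblock A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability.
\newblock arXiv:2610.23007, 2026.

\bibitem[Smorodinsky et~al.(2026)]{smorodinsky2026rate}
Guy Smorodinsky, Sveta Gimpelson, and Itay Safran.
\newblock On the rate of convergence of GD in non-linear neural networks: An adversarial robustness perspective.
\newblock arXiv:2603.02095, 2026.

\bibitem[Soudry et~al.(2018)]{soudry2018implicit}
Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro.
\newblock The implicit bias of gradient descent on separable data.
\newblock \emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:planar}}\label{app:planar}

\begin{proof}
    By \eqref{eq:planar}, $p$ stays positive and each step increases it by at least $\eta e^{-p}$. Hence $p^{(t)}\to\infty$, since an upper bound $M$ would make every increment at least $\eta e^{-M}$.

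    A step taken from a point with $q>0$ preserves $p+q$ and replaces $p-q$ by $f(p-q)$. As $p^{(t)}\to\infty$, the conservation of $p+q$ prevents $q$ from staying positive forever, so $T$ exists. A step taken from a point with $q\le0$ leaves $q$ unchanged, which proves Item~\ref{item:freeze}. The first $T$ steps are all taken from points with $q>0$, so
    \[
        p^{(T)}+Q=p^{(0)}+q^{(0)},\qquad p^{(T)}-Q=f^T\p{p^{(0)}-q^{(0)}}.
    \]
    Subtracting proves Item~\ref{item:formula}.

    For $t\ge T$ we have $p^{(t+1)}=p^{(t)}+\delta_t$, where $\delta_t\coloneqq\eta\exp(-p^{(t)})\to0$. Therefore
    \begin{equation}\label{eq:increment}
        \exp\p{p^{(t+1)}}-\exp\p{p^{(t)}}=\eta\cdot\frac{e^{\delta_t}-1}{\delta_t}\longrightarrow\eta.
    \end{equation}
    Averaging these increments gives $\exp(p^{(t)})/t\to\eta$, and taking logarithms proves Item~\ref{item:growth}.
\end{proof}

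\section{Proofs for Section~\ref{sec:slow}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
    If $\Lcal<0.5$, then for both $y$ we have $\ell_y<1$, that is, $\relu{p_y}>\relu{q_y}\ge0$. So the loss condition implies $p_\pm^{(0)}>0$, as claimed.

    \emph{The limit.} Apply Lemma~\ref{lem:planar} to both pairs. Substituting Items~\ref{item:freeze} and~\ref{item:growth} into \eqref{eq:inverse} gives
    \begin{equation}\label{eq:expansion}
        \btheta^{(t)}=\frac{\ln(\eta t)}{2}\,(1,1,-1,1)+\frac12\p{-Q_-,\,Q_-,\,Q_+,\,Q_+}+o(1).
    \end{equation}
    Thus, for large $t$, we have $w_2^{(t)}<0<w_1^{(t)}$ and $b_1^{(t)},b_2^{(t)}>0$, and
    \[
        x^\star=\frac{b_2^{(t)}-b_1^{(t)}}{w_1^{(t)}-w_2^{(t)}}
        =\frac{\frac12(Q_+-Q_-)+o(1)}{\ln(t)+\Ocal(1)}\longrightarrow0.
    \]
    \eqref{eq:threshold} now yields \eqref{eq:limit}.

    \emph{The exceptional set.} The four numbers $s_\pm\coloneqq p_\pm^{(0)}+q_\pm^{(0)}$ and $d_\pm\coloneqq p_\pm^{(0)}-q_\pm^{(0)}$ are linear coordinates on the space $\reals^4$ of initializations, and Item~\ref{item:formula} reads $2Q_y=s_y-f^{T_y}(d_y)$. If $Q_+=Q_-$, then
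    \[
        s_+=s_-+f^m(d_+)-f^n(d_-)\qquad\text{for some integers } m,n\ge0.
    \]
    Likewise, $p_y^{(t)}$ is never zero, and if $q_y^{(t)}=0$ for some $t$, then $Q_y=0$, so $s_y=f^n(d_y)$ for some integer $n\ge0$. Each of these countably many equations expresses one coordinate as a continuous function of the other three, so its solution set is null by Fubini's theorem. Outside the union of these null sets, no pre-activation ever vanishes and the limit in \eqref{eq:limit} is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
    Let $a\coloneqq w_1^{(0)}$, $c\coloneqq-w_2^{(0)}$ and $\tau\coloneqq\eta t\ge7$. The pairs $(p_+,q_+)$ and $(p_-,q_-)$ start at $(a,-c)$ and $(c,-a)$, so $T_\pm=0$. By \eqref{eq:inverse}, at time $t$ we have
    \[
        2b_1=p_+-a>0,\qquad 2b_2=p_--c>0,\qquad w_1=a+b_1,\qquad w_2=-c-b_2.
    \]
    In particular $|b_2-b_1|<w_1-w_2$, and \eqref{eq:threshold} applies. Every increment in \eqref{eq:increment} lies in $[\eta,1.2\eta]$, because $1\le(e^\delta-1)/\delta\le1.2$ for $0<\delta\le0.3$. Summing the increments, and using $1.2e^{-a}<0.1$ and $0.6<e^{-c}<1$, we obtain
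    \[
        e^{2b_1}\le1+0.1\tau,\qquad 1+0.6\tau\le e^{2b_2}\le1+1.2\tau.
    \]
    For $\tau\ge7$ we have $(1+0.6\tau)/(1+0.1\tau)\ge5.2/1.7>e$, so $b_2-b_1>\frac12$. Moreover, $w_1-w_2=a+c+b_1+b_2\le3.5+\ln(1+1.2\tau)$. Dividing the first bound by the second proves the theorem.
\end{proof}

\end{document}
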